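\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Bias}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathrm{F}}

\begin{document}

\title{Beyond Duhamel Localization: A Short Proof of the Risk Separation
for Negative-Shifted Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
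\maketitle

\begin{abstract}
When many weak covariates accompany a few strong ones, they shrink the fitted
signal much as a ridge penalty would.  \citet{Zhao2026} showed that gradient
flow with a negative shift, stopped early, removes this shrinkage, and compared
its risk with lower bounds for stable negative ridge, positive shrinkage, and
rescaled ridgeless regression.  The shifted flow is not a contraction.  The
original proof controls it by solving a Riccati equation for an invariant
subspace and applying Duhamel's formula inside that subspace.  We prove the
whole theorem without these tools.  The bias of any spectral filter is an exact
sum of three terms, and Weyl's inequality with a one-line projection bound
controls all three.  Two side conditions of the theorem reduce to the
requirement that there be \(o(n)\) strong covariates, and the same argument
covers the discrete algorithm with a logarithmic number of steps.
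\end{abstract}

\section{Introduction}

In overparameterized linear regression, a long tail of low-variance covariates
adds roughly a multiple \(aI_n\) of the identity to the Gram matrix
\(K=XX^\top/n\).  The leading covariates, which form the head, are then fitted
as though under a ridge penalty \(a\) \citep{Bartlett2020,Tsigler2023}.  A
negative ridge penalty can offset this floor, but its variance grows as its
pole approaches the spectrum of \(K\).

\citet{Zhao2026} proposed to subtract the whole floor and stop gradient descent
early.  The main result of that paper, its Theorem~11, treats a Gaussian design
with unequal head eigenvalues and a general tail of high effective rank.  It
bounds the risk of the stopped path from above and the risks of three
oracle-tuned comparators from below.  The hard part is the upper bound, because
\(K_a=K-aI_n\) can have negative eigenvalues.  The proof there constructs an
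invariant graph by a fixed-point argument, rotates \(K_a\) to block-diagonal
form, estimates how far each block moves, and compares semigroups within the
head block.

Our proof never compares the flow with an idealized flow.  Write
\(K_a=UU^\top+E\), where \(U\) is the normalized head design and \(E\) is the
small centered tail.  Choose \(u\) so that \(U^\top u\) equals the head signal
\(\beta\).  The noiseless response is then \(U\beta=K_au-Eu\), and any matrix
\(\Phi\) applied to it gives
\begin{equation}
\label{eq:identity}
\Phi U\beta=u-(I_n-\Phi K_a)u-\Phi Eu .
\end{equation}
The first term returns the head signal exactly.  In the other two, the filter
\(\Phi\) is large, and its residual \(I_n-\Phi K_a\) fails to be small, only on
the eigenvectors of \(K_a\) with eigenvalues near zero.  These eigenvectors are
almost orthogonal to the columns of \(U\), so they barely affect the bias.

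\medskip
\noindent\textbf{Positioning.}
The closest work is \citet{Zhao2026}, which contains the only earlier proof we
know.  The theorem, the tuning, and the comparators come from there.  So does
the plan of our lower bounds, including the matrix-order comparison for
positive filters and the bound on head noise.  The head--tail split and the
concentration of the tail Gram matrix follow \citet{Bartlett2020} and
\citet{Tsigler2023}.

Second, the ingredients of our upper bound are familiar.  Residual functions
are standard in spectral regularization \citep{Bauer2007}.  Substituting
``full Gram matrix minus tail'' for the head inside a filter, as in
\eqref{eq:identity}, is a step used by \citet{Lu2026} for shrinkage filters and
a rank-one head.  Our projection bound is an elementary case of the
\(\sin\Theta\) argument of \citet{DavisKahan1970}.  What we add is the
observation that, after centering at the floor, these two steps suffice for a
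noncontractive filter.

Third, general spectral filters have been analyzed through Schur multipliers by
\citet{Kim2026} and through deterministic equivalents by \citet{Cheng2026}.
Negative ridge is studied by \citet{Kobak2020} and \citet{Tsigler2023}, and
rescaled interpolation by \citet{Freeman2025}.  We use none of these results.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{An algebraic upper bound.}
Proposition~\ref{prop:filter} bounds the risk of an arbitrary filter by its
size and by its residual at the top \(k\) eigenvalues.  It takes the place of
the invariant-graph lemma and the signed upper bound in
\citet[Lemmas~28 and~29]{Zhao2026}.

\item \textbf{The full theorem under weaker hypotheses.}
Theorem~\ref{thm:main} has every conclusion of the original and fewer side
conditions.  Beyond basic matrix inequalities and Chebyshev's inequality, the
proof imports only a chi-square tail bound and a net of the sphere.

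\item \textbf{One argument for flow and descent.}
The discrete algorithm needs no discretization estimate
(Corollary~\ref{cor:discrete}).  The common-spike separation, which has its own
proof in \citet{Zhao2026}, also follows (Corollary~\ref{cor:common}).
\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:filters} defines the estimators, Section~\ref{sec:gaussian}
states the results, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:proofs} contains all proofs.

\section{Row-space filters and risk}
\label{sec:filters}

We observe \(X\in\R^{n\times p}\), whose rows have covariance \(\Sigma\), and
\(y=X\beta^\star+\varepsilon\).  Given \(X\), the noise has mean zero and
covariance \(\sigma_\varepsilon^2I_n\).  A real function \(h\) on the spectrum
of \(K\) defines an estimator, with spectral filter \(\mu h(\mu)\), and a
conditional prediction risk:
\[
\widehat\beta_h:=\frac1nX^\top h(K)y,
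\qquad
\Risk(h):=\E\bigl[\|\Sigma^{1/2}(\widehat\beta_h-\beta^\star)\|^2\bigm|X\bigr].
\]
Here \(\|\cdot\|\) is the Euclidean or operator norm, and \(\|\cdot\|_\F\) will
be the Frobenius norm.

Negative-shifted gradient flow solves
\(\dot\beta_t=X^\top(y-X\beta_t)/n+\nu\beta_t\) from \(\beta_0=0\).
Negative-shifted gradient descent takes \(m\) Euler steps of size \(\eta\).
They correspond to
\[
h_{\nu,t}(\mu):=\int_0^te^{-s(\mu-\nu)}\,ds,
\qquad
h^{\rm disc}_{\nu,\eta,m}(\mu):=\eta\sum_{\ell=0}^{m-1}\{1-\eta(\mu-\nu)\}^\ell .
\]
Let \(\widehat\mu_{\min}^+\) be the least positive eigenvalue of \(K\).  The
risks to be compared are
\[
\begin{aligned}
R_{\rm sign}(\nu,t)&:=\Risk(h_{\nu,t}),
&
R_+^\star&:=\inf_{t\ge0}\Risk(h_{0,t})\wedge
\inf_{\alpha\ge0}\Risk\Bigl(\frac1{\mu+\alpha}\Bigr),\\
R_{\rm scale}^\star&:=\inf_{c\in\R}\Risk\Bigl(\frac c\mu\Bigr),
&
R_{\rm neg}^\star&:=\inf_{0\le\nu<\widehat\mu_{\min}^+}
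\Risk\Bigl(\frac1{\mu-\nu}\Bigr).
\end{aligned}
\]
The value \(h(0)\) never affects the estimator.

\section{Gaussian head--tail models: a filter bound and the risk separation}
\label{sec:gaussian}

\noindent\textbf{Gaussian framework.}
We keep the model and notation of \citet{Zhao2026}.  The design is
\(X=Z\Sigma^{1/2}\), where \(Z\) has independent \(N(0,1)\) entries and
\(\Sigma=\diag(\lambda_1,\ldots,\lambda_p)\) with
\(\lambda_1\ge\cdots\ge\lambda_p>0\).  Subscripts \(H\) and \(T\) select the
first \(k\ge1\) coordinates and the remaining ones, so that
\(\Sigma=\diag(\Lambda_H,\Lambda_T)\).  All parameters may vary with \(n\).  Set
\[
\begin{gathered}
\lambda_+:=\lambda_1,\qquad \lambda_-:=\lambda_k,\qquad
a:=\frac1n\sum_{j>k}\lambda_j,\qquad S_k:=\sum_{j>k}\lambda_j^2,\\
w_k:=\lambda_{k+1}+\sqrt{\frac{S_k}n},\qquad r_k:=\frac{w_k}a,\qquad
\chi_{n,k}:=\sqrt{\frac{k+\log n}n},\\
\Theta_j:=\lambda_j(\beta_j^\star)^2,\qquad \Theta_H:=\sum_{j\le k}\Theta_j .
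\end{gathered}
\]

\begin{assumption}[Resolved head, high-effective-rank tail]
\label{ass:model}
The signal satisfies \(\beta_T^\star=0\), and as \(n\to\infty\),
\[
\lambda_+\asymp\lambda_-\asymp a,\qquad
\Theta_H\asymp\sigma_\varepsilon^2\asymp1,\qquad
r_k\to0,\qquad k/n\to0 .
\]
\end{assumption}

Implicit constants in our conclusions depend only on those in the hypotheses.
The first result says that a filter has small risk if it nearly inverts
\(\mu-a\) at the top of the spectrum and is not too large elsewhere.

\begin{proposition}[Risk of an arbitrary filter]
\label{prop:filter}
Under Assumption~\ref{ass:model}, the following holds with probability tending
to one, simultaneously for all \(h\).  Suppose that \(|h(\mu)|\le\tau\) at
every eigenvalue of \(K\), that \(|1-(\mu-a)h(\mu)|\le\rho\le1\) at the \(k\)
largest eigenvalues, and that \(w_k\tau=O(1)\).  Then
\[
\Risk(h)\lesssim
\frac{\sigma_\varepsilon^2}n\,(k+S_k\tau^2)
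+\Theta_H\Bigl(\rho^2+\frac{w_k^2}{\lambda_-^2}\Bigr).
\]
\end{proposition}

The floor-critical path uses the shift \(\nu=a\) and the time \(t_{\rm fc}\)
given by
\[
V_{T,k}:=\frac{\sigma_\varepsilon^2S_k}{n\lambda_-^2},\qquad
L_k:=\frac12\log\Bigl(1+\frac{\Theta_H}{V_{T,k}}\Bigr),\qquad
t_{\rm fc}:=\frac{L_k}{\lambda_-}.
\]
The obstruction to uniform rescaling is the shape defect
\[
\Delta_{\rm shape}:=\inf_{c\in\R}\sum_{j\le k}\Theta_j(1-cq_j)^2,
\qquad q_j:=\frac{\lambda_j}{\lambda_j+a}.
\]

\begin{theorem}[Trace--square-mass separation]
\label{thm:main}
Let Assumption~\ref{ass:model} hold and let \(r_kL_k=O(1)\).  With probability
tending to one,
\begin{align}
R_{\rm sign}(a,t_{\rm fc})
&\lesssim\frac{\sigma_\varepsilon^2k}n+V_{T,k}(1+L_k^2)
+\Theta_H\frac{w_k^2}{\lambda_-^2},
\label{eq:sign}\\
R_{\rm scale}^\star&\ge\Delta_{\rm shape}-o(1)\Theta_H,
\label{eq:scale}\\
R_+^\star&\gtrsim\sum_{j\le k}\Theta_j\Bigl(\frac a{a+\lambda_j}\Bigr)^2,
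\label{eq:plus}\\
R_{\rm neg}^\star&\gtrsim\frac{\sigma_\varepsilon^2k}n
+\inf_{b\ge0}\Bigl\{\Theta_H\frac{b^2}{(b+\lambda_+)^2}
+\frac{\sigma_\varepsilon^2S_k}{n(b+24w_k)^2}\Bigr\}.
\label{eq:neg}
\end{align}
If also \(w_k=O(b_k^\star)\), where
\(b_k^\star:=\{\sigma_\varepsilon^2S_k\lambda_+^2/(n\Theta_H)\}^{1/4}\), then
on the same event
\begin{equation}
\label{eq:neg-simple}
R_{\rm neg}^\star\gtrsim\frac{\sigma_\varepsilon^2k}n
+\frac{\sigma_\varepsilon\sqrt{\Theta_HS_k/n}}{\lambda_+}.
\end{equation}
\end{theorem}

This contains Theorem~11 of \citet{Zhao2026}, with its numerical constant
\(C_0\) equal to \(24\).  In place of \(k/n\to0\), that theorem assumes both
\(kw_k^2/S_k\to0\) and \(L_k\chi_{n,k}\to0\).  The first of these already
implies \(k/n\to0\), because \(w_k^2\ge S_k/n\).  It also assumes
\(r_kL_k\to0\) and, for \eqref{eq:neg-simple}, \(w_k=o(b_k^\star)\).

\begin{corollary}[Discrete floor-critical descent]
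\label{cor:discrete}
On the event of Theorem~\ref{thm:main}, the bound \eqref{eq:sign} also holds
for \(\Risk(h^{\rm disc}_{a,t_{\rm fc}/m,m})\), for every integer
\(m\ge2(\lambda_+/\lambda_-)L_k\).
\end{corollary}

Thus \(O(L_k)\) steps suffice.  Corollary~14 of \citet{Zhao2026} obtains this
risk bound for \(m\gtrsim(\lambda_-/w_k)(1+L_k^2)\).  Next we recover the risk
bounds of Theorem~9 of that paper.

\begin{corollary}[Common spike with a flat tail]
\label{cor:common}
In Assumption~\ref{ass:model}, take \(k=O(1)\), \(\Lambda_H=\lambda_hI_k\), and
\(\Lambda_T=\lambda_TI_{p-k}\) with \(n\lambda_T/\lambda_h\to\infty\).  With
probability tending to one, \eqref{eq:plus} and \eqref{eq:neg-simple} hold,
where \(S_k/n=a\lambda_T\), and for all \(m\ge1\),
\[
R_{\rm sign}(a+\lambda_h,\lambda_h^{-1})\vee
\Risk\bigl(h^{\rm disc}_{a+\lambda_h,(m\lambda_h)^{-1},m}\bigr)
\lesssim\frac{\sigma_\varepsilon^2k}n
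+(\Theta_H+\sigma_\varepsilon^2)\frac{a\lambda_T}{\lambda_h^2}.
\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Why localization can be avoided.}
The invariant-graph lemma of \citet{Zhao2026} shows that head--tail coupling
perturbs the fitted head only to second order.  We do not reprove that finer
estimate, and the theorem does not need it.  Since \eqref{eq:sign} already
contains \(\Theta_Hw_k^2/\lambda_-^2\), a first-order error is acceptable
provided that it carries no factor of the stopping time.  The identity
\eqref{eq:identity} gives such an error.  Noncontractivity then enters only
through the scalar inequality \(\int_0^te^{-sx}\,ds\le te^{\delta t}\) for
\(x\ge-\delta\).

\medskip
\noindent\textbf{Spectra without a gap.}
Like the original proof, ours needs the top \(k\) eigenvalues of \(K\) to be
separated from the rest.  It does not address the gap-free regime left open by
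\citet{Zhao2026}.

\appendix

\section{Proofs for the Gaussian head--tail models}
\label{app:proofs}

Replace \((\Sigma,\beta^\star)\) by
\((\Sigma/\lambda_-,\sqrt{\lambda_-}\,\beta^\star)\), dividing shifts by
\(\lambda_-\) and multiplying times and \(h\) by \(\lambda_-\).  This changes
none of the risks, hypotheses, or bounds.  We may therefore take
\(\lambda_-=1\), so that \(a\asymp\lambda_+\asymp1\) and \(t_{\rm fc}=L_k\).
We abbreviate \(w_k,S_k,L_k,\chi_{n,k}\) to \(w,S,L,\chi\).  Both \(w\) and
\(\chi\) tend to zero, and \(n\) is large throughout.

\subsection{Risk decomposition and the Gaussian event}

Put \(\beta:=\beta_H^\star\), \(\theta:=\Lambda_H^{1/2}\beta\), and
\[
U:=\frac{X_H}{\sqrt n},\qquad G:=U^\top U,\qquad
E:=\frac{X_TX_T^\top}n-aI_n,\qquad K_a:=K-aI_n=UU^\top+E .
\]
Let \(P\) be the orthogonal projector onto \(\ker U^\top\).  The matrix
\(W:=\Sigma^{1/2}X^\top/\sqrt n\) has row blocks
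\(W_H=\Lambda_H^{1/2}U^\top\) and \(W_T=\Lambda_TZ_T^\top/\sqrt n\).  For
\(\Phi:=h(K)\) we have
\(\Sigma^{1/2}\widehat\beta_h=W\Phi(U\beta+\varepsilon/\sqrt n)\), and hence
\begin{equation}
\label{eq:risk}
\Risk(h)=\Bigl\|W\Phi U\beta-\binom\theta0\Bigr\|^2
+\frac{\sigma_\varepsilon^2}n
\bigl(\|W_H\Phi\|_\F^2+\|W_T\Phi\|_\F^2\bigr).
\end{equation}

\begin{lemma}[Gaussian event]
\label{lem:event}
Let \(\delta:=12w\).  With probability tending to one,
\[
\|G-\Lambda_H\|\lesssim\chi,\qquad \|E\|\le\delta,\qquad \|W_T\|\le\delta,
\qquad \|W_T\|_\F^2\le2S,\qquad \|W_TP\|_\F^2\ge S/2 .
\]
\end{lemma}

\begin{proof}
Let \(Y\) be an \(N\times d\) standard Gaussian matrix, let \(D\succeq0\) be
diagonal, and put \(\Gamma:=YDY^\top-\tr(D)I_N\).  For a unit vector \(v\),
\(v^\top\Gamma v=\sum_jD_{jj}(g_j^2-1)\) with independent standard normal
\(g_j\).  By \citet[Lemma~1]{LaurentMassart2000}, such a sum exceeds
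\(2\|D\|_\F\sqrt s+2\|D\|s\) in absolute value with probability at most
\(2e^{-s}\).  The unit sphere has a \(1/4\)-net of at most \(9^N\) points, and
\(\|\Gamma\|\le2\max|v^\top\Gamma v|\) over this net
\citep[Lemmas~5.2 and~5.4]{Vershynin2012}.  So
\begin{equation}
\label{eq:gram}
\|YDY^\top-\tr(D)I_N\|\le4\|D\|_\F\sqrt s+4\|D\|s
\quad\text{with probability at least }1-2\cdot9^Ne^{-s}.
\end{equation}
Take \((Y,D,s)\) to be \((Z_H^\top,I_n,3n\chi^2)\), \((Z_T,\Lambda_T,3n)\), and
\((Z_T,\Lambda_T^2,3n)\), and divide by \(n\).  These choices give
\(\|\Lambda_H^{-1/2}G\Lambda_H^{-1/2}-I_k\|\lesssim\chi\), \(\|E\|\le12w\), and
\(\|W_T\|^2\le S/n+12\lambda_{k+1}w\le\delta^2\).

The projector \(P\) has rank \(n-k\) almost surely and is independent of the
columns \(z_j\) of \(Z_T\).  Thus
\(\|W_TP\|_\F^2=n^{-1}\sum_{j>k}\lambda_j^2\|Pz_j\|^2\) has mean \((1-k/n)S\)
and variance at most \(2S^2/n\).  Likewise \(\|W_T\|_\F^2\) has mean \(S\) and
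variance at most \(2S^2/n\).  Chebyshev's inequality gives the last two bounds.
\end{proof}

From now on we work on this event.  The eigenvalues of \(UU^\top\) are those of
\(G\) together with \(n-k\) zeros.  By Weyl's inequality, adding \(E\) moves
each by at most \(\delta\).  The spectrum of \(K_a\) therefore forms two bands:
\begin{equation}
\label{eq:bands}
n-k\text{ eigenvalues in }[-\delta,\delta],\qquad
k\text{ eigenvalues in }[\gamma,2\lambda_+],\qquad \gamma=1-O(\chi+w).
\end{equation}
Also \(\|G\|\le2\lambda_+\), and the norms of \(U\), \(G^{-1}\), \(W\), \(K\),
and \(K^{-1}\) are all \(O(1)\).

\subsection{The upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Let \(\Pi\) be the spectral projector of \(K_a\) onto the lower band.  Since
\(U=UU^\top UG^{-1}\),
\[
\|\Pi U\|=\|\Pi(K_a-E)UG^{-1}\|\le2\delta\|UG^{-1}\|\lesssim w .
\]
Together with \(\|W_T\|\le\delta\), this gives \(\|W\Pi\|\lesssim w\).

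Put \(\Psi:=I_n-\Phi K_a\).  On the lower band, \(\Phi\) and \(\Psi\) have norms
at most \(\tau\) and \(1+\delta\tau\).  On the upper band, they have norms at
most \((1+\rho)/\gamma\) and \(\rho\).  Splitting \(W=W\Pi+W(I_n-\Pi)\) and
using \(w\tau=O(1)\), we get
\begin{equation}
\label{eq:two-bounds}
\|W\Phi\|\lesssim1,\qquad \|W\Psi\|\lesssim w+\rho .
\end{equation}

Let \(u:=UG^{-1}\beta\).  Then \(U^\top u=\beta\), \(W_Hu=\theta\), and
\(\|u\|^2\lesssim\Theta_H\).  From \(U\beta=(K_a-E)u\) we obtain
\(\Phi U\beta=u-\Psi u-\Phi Eu\), so the bias vector in \eqref{eq:risk} is
\[
W\Phi U\beta-\binom\theta0=\binom0{W_Tu}-W\Psi u-W\Phi Eu .
\]
By Lemma~\ref{lem:event} and \eqref{eq:two-bounds}, each of the three terms has
norm \(O(w+\rho)\|u\|\).  For the variance, \(W_H\) has \(k\) rows, so
\(\|W_H\Phi\|_\F^2\le k\|W\Phi\|^2\lesssim k\), while
\(\|W_T\Phi\|_\F^2\le2S\tau^2\).
\end{proof}

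\subsection{The comparator lower bounds}

\begin{lemma}[Comparators]
\label{lem:lower}
The bounds \eqref{eq:scale}, \eqref{eq:plus}, and \eqref{eq:neg} hold on the
event of Lemma~\ref{lem:event}.
\end{lemma}

\begin{proof}
The head coordinates contribute
\(\Bias(\Phi):=\|\Lambda_H^{1/2}(I_k-U^\top\Phi U)\beta\|^2\) to the squared
bias in \eqref{eq:risk}.  For \(b>0\),
\begin{equation}
\label{eq:order}
\Phi\preceq(UU^\top+bI_n)^{-1}
\quad\Longrightarrow\quad
\Bias(\Phi)\gtrsim\Theta_H\frac{b^2}{(b+\lambda_+)^2}.
\end{equation}
Indeed, the hypothesis gives
\(I_k-U^\top\Phi U\succeq b(G+bI_k)^{-1}\succeq b(b+2\lambda_+)^{-1}I_k\), and
we have \(\Lambda_H\succeq I_k\) and \(\|\beta\|^2\ge\Theta_H/\lambda_+\).  We
apply \eqref{eq:order} by inverting the inequality
\(K\succeq UU^\top+(a-\delta)I_n\) or a shift of it.

\smallskip
\noindent\emph{Positive shrinkage.}
Nonnegative ridge and unshifted gradient flow have \(\Phi\preceq K^{-1}\).
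Hence \eqref{eq:order} applies with \(b=a-\delta\asymp1\) and gives
\(R_+^\star\gtrsim\Theta_H\), which implies \eqref{eq:plus}.

\smallskip
\noindent\emph{Negative ridge.}
Let \(0\le\nu<\widehat\mu_{\min}^+\), \(\Phi=(K-\nu I_n)^{-1}\), and
\(b:=\max(a-\nu-\delta,0)\).  If \(b>0\), then \eqref{eq:order} applies, and if
\(b=0\) its conclusion is trivial.  By \eqref{eq:bands}, \(\nu<a+\delta\), so
\(|a-\nu|\le b+\delta\).  Thus \(\Phi^{-1}P=\{E+(a-\nu)I_n\}P\) has norm at most
\(b+2\delta\).  Writing \(W_TP=(W_T\Phi)(\Phi^{-1}P)\) and
\(W_H=(W_H\Phi)\Phi^{-1}\), we find
\[
\|W_T\Phi\|_\F^2\ge\frac{\|W_TP\|_\F^2}{\|\Phi^{-1}P\|^2}
\ge\frac{S}{2(b+24w)^2},
\qquad
\|W_H\Phi\|_\F^2\ge\frac{\tr(\Lambda_HG)}{\|K\|^2}\gtrsim k .
\]
Adding the three contributions in \eqref{eq:risk} proves \eqref{eq:neg}.

\smallskip
\noindent\emph{Uniform rescaling.}
Let \(M:=U^\top K^{-1}U\).  Multiplying \(KU=U(G+aI_k)+EU\) by
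\(U^\top K^{-1}\) gives \(G=M(G+aI_k)+o(1)\) in operator norm.  Since
\(G=\Lambda_H+o(1)\), it follows that \(M=\diag(q_j)+o(1)\).  So
\(z:=\Lambda_H^{1/2}M\beta\) is within \(o(1)\) of \(z_0:=\diag(q_j)\theta\),
and \(\|z_0\|\asymp\|\theta\|\asymp1\).  Therefore
\[
R_{\rm scale}^\star\ge\inf_{c\in\R}\|\theta-cz\|^2
=\|\theta\|^2-\frac{\langle\theta,z\rangle^2}{\|z\|^2}
=\|\theta\|^2-\frac{\langle\theta,z_0\rangle^2}{\|z_0\|^2}+o(1)
=\Delta_{\rm shape}+o(1).
\]
This is \eqref{eq:scale}, because \(\Theta_H\asymp1\).
\end{proof}

\subsection{The theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With \(x=\mu-a\), the flow has \(h(\mu)=\int_0^Le^{-sx}\,ds\) and
\(1-xh(\mu)=e^{-Lx}\).  By \eqref{eq:bands} and \(wL=ar_kL=O(1)\),
Proposition~\ref{prop:filter} applies with
\[
\tau=Le^{\delta L}\lesssim L,\qquad \rho=e^{-\gamma L}.
\]
If \(L\chi\le1\), then \(\Theta_H\rho^2\lesssim\Theta_He^{-2L}\le V_{T,k}\).
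Otherwise \(\gamma\ge1/2\) gives
\(\rho^2\le e^{-1/\chi}\lesssim\chi^4\lesssim k/n\), so
\(\Theta_H\rho^2\lesssim\sigma_\varepsilon^2k/n\).  This proves
\eqref{eq:sign}, and Lemma~\ref{lem:lower} proves
\eqref{eq:scale}--\eqref{eq:neg}.

The last term of \eqref{eq:neg-simple} has order
\((b_k^\star)^2\asymp\sqrt{S/n}\to0\).  Inside the infimum in \eqref{eq:neg},
the first term has at least this order when \(b\ge b_k^\star\).  The second has
at least this order when \(b\le b_k^\star\), because \(w=O(b_k^\star)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Here \(\eta=L/m\le1/(2\lambda_+)\), so \(0\le1-\eta x\le e^{-\eta x}\) at every
eigenvalue \(x\) of \(K_a\).  Since \(1-xh(\mu)=(1-\eta x)^m\), the values of
\(\tau\) and \(\rho\) in the preceding proof remain valid.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:common}]
Now \(\lambda_h=1\) and \(w^2\asymp S/n=a\lambda_T\).  Hence
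\(wL\asymp w\log(1/w)\to0\) and \(b_k^\star\asymp\sqrt w\), and
Theorem~\ref{thm:main} gives the lower bounds.  Because \(k=O(1)\) and
\(nw^2\to\infty\), \eqref{eq:gram} with \((Y,D,s)=(Z_H^\top,I_n,nw^2)\) gives
\(\|G-I_k\|\lesssim w\) with probability tending to one.  The upper band of
\(K_a\) is then \(1+O(w)\).  For both paths, the function \(x\mapsto h(a+x)\)
equals \(1\) at \(x=1\).  On \([-1,2]\), it and its derivative are bounded by
\(e^2\), for every \(m\).  Apply Proposition~\ref{prop:filter} with
\(\tau=e^2\) and \(\rho=O(w)\).
\end{proof}

\end{document}
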